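# Exact Minimax Constants for Active Covering and the Price of Discarding Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In active covering, a learner queries labels in a pool of $n$ points in $\mathbb R^D$ until it has found every positive example. Jiang and Rostamizadeh (2021) gave a learner that uses only positive examples and has excess query cost $\widetilde O(n^{(D-1)/D})$. We determine how far this can be improved when the positives have convex support, down to the leading constant. The minimax excess query cost is asymptotic to an explicit multiple of $n^{(D-1)/(D+1)}(\log n)^{2/(D+1)}$, and a tuning-free positive-only learner attains it. We then show that discarding negatives has a price when the pool is uniform and each point of the support is negative with probability $\rho$. The best positive-only learner loses an asymptotic factor of exactly $\big(\log(1/\rho)/(1-\rho)\big)^{2/(D+1)}$. At $\rho=0$ it loses a factor of order $(\log n)^{2/(D+1)}$.

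## 1. Introduction

Some labeling tasks are finished only when the last positive example has been found, as in screening for fraud or abusive content. Jiang and Rostamizadeh (2021) formalized such tasks as *active covering*. They compare a learner with an oracle that knows the support of the positives. Their offline learner has excess query cost $\widetilde\Theta(n^{D/(D+1)})$. Their Explore-then-Commit learner, which repeatedly queries the point nearest to a known positive, has excess cost $\widetilde O(n^{(D-1)/D})$.

Both learners rank the pool using only the positives found so far, and the authors point out that this matters when the negatives are sensitive data. Their lower bounds concern particular algorithms. They therefore do not tell us what the best learner can do, or what is lost by ignoring the negatives.

We answer both questions for convex supports, with no smoothness assumption. Rates alone cannot answer the second question, because the loss turns out to be a constant factor when the classes overlap. We therefore compute exact constants.

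The central object is the *shadow* of a point, the region it would add to the convex hull of the known positives. If a point is positive, its shadow lies in the support. A positive is hard to find only when its shadow happens to contain almost no other positives. This can occur up to a critical shadow volume of order $\log n/n$. In the worst case, a learner must query almost every point below the critical volume, and it can skip almost every point above it.

Our contributions are as follows.

- In Section 2, we formalize positive-only learning and show that Explore-then-Commit costs $\Omega(n^{(D-1)/D})$ even on a ball.
- In Section 3, we introduce the Shadow learner and bound its cost uniformly over convex supports.
- In Section 4, we prove lower bounds with the same leading constants, valid for adaptive randomized learners.
- In Section 5, we deduce the price of discarding negatives.

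## 2. Active Covering of a Convex Support

Fix $D\ge2$ and put
$$\alpha=\frac2{D+1},\qquad \beta=1-\alpha=\frac{D-1}{D+1}.$$
We write $|A|$ for volume and $v_D$ for the volume of the unit ball in $\mathbb R^D$. A convex body is a compact convex set with nonempty interior. Logarithms are natural, and $x_n\sim y_n$ means $x_n/y_n\to1$.

### 2.1 Theoretical Setup

We use the model of Jiang and Rostamizadeh, adding convexity and an upper bound on the positive density.

**Assumption 1.** The examples $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. Each is positive ($Y_i=1$) with probability $p\in(0,1)$ and negative ($Y_i=0$) otherwise. Positives have density $f_+$ and negatives have density $f_-$.

**Assumption 2.** There is a convex body $K$ such that $f_+=0$ outside $K$ and $0<\lambda_0\le f_+\le\Lambda$ on $K$.

**Assumption 3.** $f_-\le\lambda_1$ everywhere.

Let $\mathcal C$ be the class of these distributions for fixed $p,\lambda_0,\Lambda,\lambda_1$. Our constants depend on the class only through
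$$a=p\lambda_0,\qquad b=(1-p)\lambda_1,\qquad V=1/\lambda_0 .$$
Note that $1/\Lambda\le|K|\le V$.

We also study a subclass in which the overlap is controlled. Fix $V\in(0,1)$ and $\rho\in[0,1)$, and let $\Omega$ be the ball of volume one centered at the origin. In the class $\mathcal U_\rho$, the pool is uniform on $\Omega$ and $K\subset\Omega$ is a convex body of volume $V$. Points outside $K$ are negative, and points in $K$ are negative with probability $\rho$. This is a subclass of $\mathcal C$ with $a=1-\rho$ and $b=1$.

### 2.2 Learners and Excess Query Cost

A learner sees the pool and queries labels one at a time, adaptively and possibly at random. It need not know when it has finished. Let $Q$ be the number of queries up to and including the last positive. The *excess query cost* is
$$C=Q-\#\{i:X_i\in K\}.$$
Let the *waste* $W$ be the number of these $Q$ queries that fall outside $K$. The two quantities are interchangeable.

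**Lemma 1.** For every learner and every distribution in $\mathcal C$, we have $\mathbb E W-b/a\le\mathbb EC\le\mathbb EW$.

**Definition 1 (Positive-only learner).** A learner is *positive-only* if it always queries the unqueried index $i$ minimizing a priority $\pi(i,X_i;F)$, with ties broken by index. Here $F$ lists the pairs $(j,X_j)$ found positive so far. The function $\pi$ is arbitrary and may be drawn at random, independently of the data.

Thus no example affects the priority of another unless it has been found positive. The offline and Explore-then-Commit learners both have this form. The next lemma records the key consequence.

**Lemma 2.** Suppose two distributions have the same $p$ and $f_+$, and their negative densities agree on a set $G$ disjoint from $K$. Then a positive-only learner makes the same expected number of queries in $G$ under both.

Let $\mathcal R_n(\cdot)$ be the infimum over learners of the supremum of $\mathbb EC$ over a class. Let $\mathcal R_n^+(\cdot)$ be the same quantity for positive-only learners. Our results are expressed through
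$$\boxed{\;\Psi_n(I)=A_D\,b\,(Vn)^{\beta}\Big(\frac{\log n}{I}\Big)^{\alpha},\qquad A_D=\frac D2\Big(\frac{D(D-1)v_D}{v_{D-1}}\Big)^{\alpha}.\;}$$
For example, $A_2=\pi^{2/3}$ and $A_3=3\sqrt2$.

| Class | All learners | Positive-only learners |
|---|---|---|
| $\mathcal C$ | $\sim\Psi_n(a)$ | $\sim\Psi_n(a)$ |
| $\mathcal U_\rho$, $0<\rho<1$ | $\sim\Psi_n(\log(1/\rho))$ | $\sim\Psi_n(1-\rho)$ |
| $\mathcal U_0$ | $\Theta(n^\beta)$ | $\sim\Psi_n(1)$ |

**Table 1.** Minimax excess query costs.

### 2.3 Explore-then-Commit Learner

A better analysis of the existing active learner cannot give these bounds.

**Proposition 1.** Take the distribution in $\mathcal U_\rho$ for which $K$ is a centered ball. For every initial sample size, Explore-then-Commit has $\mathbb EC=\Omega(n^{(D-1)/D})$.

## 3. Shadow Learner

For a convex body $L$, the *shadow* of $x$ is
$$R_L(x)=\operatorname{conv}(L\cup\{x\})\setminus L.$$
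Shadows are nested: $y\in R_L(x)$ implies $R_L(y)\subseteq R_L(x)$.

The learner also needs a crude outer estimate of the support. Let $0<t<|L|$. For $u\ne0$, put $h(u)=\max_{z\in L}\langle z,u\rangle$. Choose $w(u)$ so that the cap $\{z\in L:\langle z,u\rangle\ge h(u)-w(u)\}$ has volume $t$, and define the convex body
$$\operatorname{Out}_t(L)=\{x:\langle x,u\rangle\le h(u)+w(u)\text{ for all }u\neq0\}.$$
If $0<t<|L|$ fails, set $\operatorname{Out}_t(L)=\mathbb R^D$.

Take $n$ large, and let
$$\omega=\log\log n,\qquad k=\lceil(\log n)/\omega\rceil,\qquad m_j=2^j\lceil n^{1/4}\rceil.$$
Let $m=m_{j^*}$ be the largest $m_j$ not exceeding $n/\omega^3$. Examples with index greater than $m$ are called *late*. Let $L_j$ be the convex hull of the positives found among the first $m_j$ examples, and put
$$t_j=|L_j|\,\frac{\omega\log n}{m_j},\qquad \widehat K_j=\operatorname{Out}_{t_j}(L_j).$$

> **Algorithm 1: Shadow Learner**
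>
> 1. **Explore.** Query the first $m_0$ examples. For $j=0,\dots,j^*-1$, query every $X_i\in\widehat K_j$ with $m_j<i\le m_{j+1}$.
> 2. Freeze $L=L_{j^*}$ and $\widehat K=\widehat K_{j^*}$. The late examples in $\widehat K$ are the *candidates*.
> 3. **Commit.** While unqueried candidates remain, query one whose shadow $R_L(X_i)$ contains at least $k$ known positives. If there is none, query one of least score.
> 4. Query the remaining examples in any order.

We use two scores. The *volume score* of $X_i$ is $|R_L(X_i)|$. The *count score* is the number of other late pool points in $R_L(X_i)$. With the volume score the learner is positive-only, since its steps define priority tiers computed from the known positives. Neither version uses the parameters of the class.

The analysis has three ingredients. The first says that balls have the most points with small shadows, and it supplies the constant.

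**Lemma 3 (Balls are extremal).** There is an increasing function $\Phi$, with $\Phi(s)\sim A_D(s/\beta)^\alpha$ as $s\to0$, such that for every convex body $L$ and every $\epsilon>0$,
$$\big|\{x\notin L:|R_L(x)|\le\epsilon\}\big|\le|L|\,\Phi(\epsilon/|L|).$$
Equality holds for balls.

The second controls the outer estimate. Part (b) says that one positive can support only a small volume of candidates. This is what lets us handle corners and flat faces.

**Lemma 4 (Outer body).** Let $L$ be a convex body and $0<t<|L|$.

(a) If $x\notin\operatorname{Out}_t(L)$, there is a convex body $Z\subseteq L$ of volume $t$ such that $(x+Z)/2$ lies in a halfspace disjoint from $L$.

(b) For every $y\notin L$, we have $|\{x\in\operatorname{Out}_t(L):y\in R_L(x)\}|\le16^Dt$.

(c) $|\operatorname{Out}_t(L)\setminus L|\le c_D|L|^\beta t^\alpha$, where $c_D$ depends only on $D$.

The third says that exploration is cheap and leaves little of the support uncovered. Let $H_i$ be the convex hull of all positives among the first $i$ examples.

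**Lemma 5 (Exploration).** The following hold uniformly over $\mathcal C$, for large $n$ and a constant $c>0$.

(a) There is an event $\mathcal E$, determined by the first $m$ examples and of probability at least $1-1/n$, on which Step 1 finds all positives among them, $|L|\ge c$, and $K\subseteq\widehat K$.

(b) The expected waste of Step 1 is $o(n^\beta\log^\alpha n)$.

(c) $\mathbb E|K\setminus H_m|=O(\omega^2n^{-\alpha})$.

Together they give the following guarantee.

**Theorem 1 (Excess query cost of the Shadow learner).**

(a) With the volume score, $\sup_{\mathcal C}\mathbb EC\le(1+o(1))\Psi_n(a)$.

(b) With the count score and $0<\rho<1$, $\sup_{\mathcal U_\rho}\mathbb EC\le(1+o(1))\Psi_n(\log(1/\rho))$.

## 4. Lower Bounds

The hard support is a ball with many small conical spikes in random directions. By chance, some spikes contain a single positive and otherwise look like the exterior. Even given all other labels, these positives are nearly uniform among the pool points in a thin shell. Finding one of them takes about half the shell, and finding many takes almost all of it.

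**Theorem 2 (Lower bounds).**

(a) $\mathcal R_n(\mathcal C)\ge(1-o(1))\Psi_n(a)$.

(b) For $0<\rho<1$, $\mathcal R_n(\mathcal U_\rho)\ge(1-o(1))\Psi_n(\log(1/\rho))$.

(c) For $0\le\rho<1$, $\mathcal R_n^+(\mathcal U_\rho)\ge(1-o(1))\Psi_n(1-\rho)$.

**Remark 1.** As usual in minimax bounds, the hard supports depend on $n$. They are convex and lie between two fixed concentric balls. Hence they satisfy the assumptions of Jiang and Rostamizadeh with constants independent of $n$.

## 5. The Price of Discarding Negatives

It remains to treat unrestricted learners when the classes do not overlap. A negative label then certifies that a point is outside $K$, and the logarithm disappears.

**Theorem 3 (No overlap).** $\mathcal R_n(\mathcal U_0)=\Theta(n^\beta)$.

Theorems 1–3 give every entry of Table 1. Taking ratios gives the following.

**Corollary 1.** We have $\mathcal R_n^+(\mathcal C)/\mathcal R_n(\mathcal C)\to1$. In contrast,
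$$\frac{\mathcal R_n^+(\mathcal U_\rho)}{\mathcal R_n(\mathcal U_\rho)}\to\Big(\frac{\log(1/\rho)}{1-\rho}\Big)^{2/(D+1)}\quad(0<\rho<1),\qquad \frac{\mathcal R_n^+(\mathcal U_0)}{\mathcal R_n(\mathcal U_0)}=\Theta\big((\log n)^{2/(D+1)}\big).$$

**Remark 2.** A spike of volume $\epsilon$ hides from a positive-only learner when it is nearly free of positives, which has probability about $e^{-(1-\rho)n\epsilon}$. To hide from an unrestricted learner, it must also contain the usual number of pool points. This lowers the probability to about $\rho^{n\epsilon}$. In $\mathcal C$, the negatives may be equally dense on both sides of the boundary, and then they carry no information. For $D=2$ and $\rho=0.01$, the limiting price is about $2.8$.

## 6. Related Works

The closest work is Jiang and Rostamizadeh (2021). The problem, the cost, the positive-only property and the explore-then-commit structure are theirs. Their upper bounds cover nonconvex supports, which ours do not.

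Har-Peled, Jones and Rahul (2020) classify a pool against a convex body using a noiseless separation oracle. For uniform points in a square they use $O(n^{1/3}\log n)$ queries, and they show that order $n^{1/3}$ is necessary for a disk. Theorem 3 is a label-query relative of their bounds, and its learner is that of Cohn, Atlas and Ladner (1994). These methods rely on certificates of non-membership, which overlap removes.

Sabato, Sarwate and Srebro (2013) charge only for negative labels, with classification as the goal. Anthony and Salehzadeh Nobari (2026) plant positives to prove lower bounds for auditing recall. Marcussen, Mossel and Sandon (2026) recover an assignment from repeatable queries with one-sided noise. Ben-David et al. (2026) study PAC learning from positive examples alone. These works concern different costs and do not yield our constants.

The rate $n^{-2/(D+1)}$ for estimating a convex support is classical. The survey of Brunel (2018) leaves open whether the sample hull attains the optimal constant. Korostelev, Simar and Tsybakov (1995) obtained an exact minimax constant for monotone boundaries under Hausdorff loss, a precedent for sharp results governed by the worst local error.

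The sublevel sets of shadow volume are the *illumination bodies* of Werner (1994), and the asymptotics of $\Phi$ are a special case of her formula. We prove Lemma 3 by a standard symmetrization in the manner of Macbeath (1951), and claim no novelty for it. Our outer body is motivated by the floating-body analysis of Bárány and Larman (1988).

## 7. Conclusion

We have found the minimax excess query cost for convex supports, including its constant, and the exact price of positive-only learning on uniform pools. The results are asymptotic in fixed dimension. The error terms decay slowly, and we have not addressed computational cost. Exact constants for nonconvex supports and for learners restricted to a few batches are left for future work.

# Appendix

## A. Proofs

Throughout, $n$ is large. Implicit constants and $o(1)$ terms may depend on $D$, the class parameters, and fixed auxiliary parameters $\delta$ and $\ell$. They never depend on the distribution within the class.

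### A.1 Proofs for Section 2

**Proof of Lemma 1.** We have $C=W-U$, where $U$ counts the pool points in $K$ still unqueried at time $Q$. Condition on the pool and the learner's randomness, and let the learner continue through the whole pool. The total number of its queries in $K$ is now fixed. Given the past, each is negative with probability at most $q=b/(a+b)$. The event $U\ge j$ requires the last $j$ of them to be negative. Hence $0\le\mathbb EU\le\sum_{j\ge1}q^j=b/a$. ∎

**Proof of Lemma 2.** Condition on $\pi$, all labels, and the positions of the positives. These have the same joint law under both distributions. They determine the order in which the positives are found, since the next one is always the unfound positive of least priority.

A negative example $i$ is queried by time $Q$ exactly when, at one of these stages, it precedes the next positive in priority. This is an event $X_i\in G_i$, where the set $G_i$ is determined by the conditioning. The conditional expected number of queries in $G$ is therefore $\sum_{i:Y_i=0}\int_{G\cap G_i}f_-$, which is the same under both distributions. ∎

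**Proof of Proposition 1.** If the initial sample has more than $n/2$ points, it already wastes $\Omega(n)$ queries. Otherwise put $r=n^{-1/D}$, and condition on a pool point $y\notin K$ within distance $r/10$ of $K$.

The part of $K$ within distance $r$ of $y$ contains two balls of radius $r/10$ whose distance from each other exceeds $r$. With probability bounded below, each ball contains one positive from outside the initial sample, and no other positive lies within $2r$ of $y$. Once the first of the two is found, $y$ is within $r$ of a known positive. The second is farther than $r$ from all other positives, so $y$ is queried before it.

The expected number of such points $y$ is $\Omega(nr)$. Apply Lemma 1. ∎

### A.2 Proofs for Section 3

We use four standard facts.

**(F1)** Every convex body $Z$ contains $2^D$ *corner cells* and one *middle cell*, each of volume at least $c'_D|Z|$ with $c'_D>0$, such that every convex set meeting all corner cells contains the middle cell. To see this, use John's theorem to inscribe a parallelotope of volume comparable to $|Z|$, and cut it into $3^D$ equal cells.

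**(F2)** Take $N\geq2$ i.i.d. samples and a class of sets of VC dimension $d$. With probability at least $1-\eta$, every set in the class that contains no sample has probability $O((d\log N+\log(1/\eta))/N)$ (Blumer et al., 1989).

**(F3)** The hull of $N$ uniform points in a convex body $K$ misses expected volume $O((N+1)^{-\alpha}|K|)$, uniformly in $K$ (Groemer, 1974; Brunel, 2018, Theorem 2).

**(F4)** Every convex body $Z$ satisfies $|Z-Z|\le\binom{2D}{D}|Z|\le4^D|Z|$ (Rogers and Shephard, 1957).

**Proof of Lemma 3.** First let $B$ be the centered ball of radius $r$. For a unit vector $u$ and $0<\phi<\pi/2$, write $\vartheta$ for the angle between $x$ and $u$. Then
$$R_B\Big(\frac{ru}{\cos\phi}\Big)=\Big\{x:\ \vartheta<\phi,\ \ r<\|x\|\le\frac r{\cos(\phi-\vartheta)}\Big\}.\tag{1}$$
In polar coordinates, the ratio of its volume to $|B|$ is
$$s=\frac{(D-1)v_{D-1}}{Dv_D}\int_0^\phi\big(\cos^{-D}(\phi-\vartheta)-1\big)\sin^{D-2}\vartheta\,d\vartheta\sim\frac{v_{D-1}\,\phi^{D+1}}{D(D+1)v_D}\tag{2}$$
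as $\phi\to0$. The exterior points whose shadows are no larger form a shell of relative volume
$$\Phi(s):=\cos^{-D}\phi-1\sim D\phi^2/2\sim A_D(s/\beta)^\alpha.$$

For general $L$, consider the illumination body $L^\epsilon=\{x:|\operatorname{conv}(L\cup\{x\})|\le|L|+\epsilon\}$, which is a convex body (Werner, 1994). Write points as $(y,z)\in\mathbb R^{D-1}\times\mathbb R$. For convex bodies $P,P'$ with the same projection to $\mathbb R^{D-1}$, define
$$P\diamond P'=\{(y,(z-z')/2):(y,z)\in P,\ (y,z')\in P'\}.$$
This set is convex and has volume $(|P|+|P'|)/2$. The Steiner symmetral of $P$ is $P^*=P\diamond P$.

Let $(y,z),(y,z')\in L^\epsilon$, and let $P,P'$ be the hulls of $L$ with these two points respectively. Then $P\diamond P'$ contains $L^*$ and $(y,(z-z')/2)$, and it has volume at most $|L^*|+\epsilon$. Hence $(L^\epsilon)^*\subseteq(L^*)^\epsilon$. So symmetrization does not decrease $|L^\epsilon|$.

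Some sequence of symmetrizations takes $L$ to a centered ball $B$ of equal volume in the limit. For any $\eta\in(0,1)$, its members eventually contain $(1-\eta)B$. Therefore
$$|L^\epsilon|\le\big|\{x:|\operatorname{conv}((1-\eta)B\cup\{x\})|\le|B|+\epsilon\}\big|.$$
The right side tends to $|B^\epsilon|$ as $\eta\to0$. ∎

**Proof of Lemma 4.** (a) Choose $u$ with $\langle x,u\rangle>h(u)+w(u)$, and let $Z$ be the cap of volume $t$ in direction $u$. Then $\langle\cdot,u\rangle>h(u)$ on $(x+Z)/2$.

(b) Choose $u$ with $\langle y,u\rangle>h(u)$. If $y\in R_L(x)$, then $\langle x,u\rangle>h(u)$ too. Let $Z$ be the cap in direction $u$ and write $w=w(u)$. Translate so that $0\in Z$ and $h(u)=0$. By (F4), it suffices to show that
$$x\in\operatorname{Out}_t(L),\quad \langle x,u\rangle\ge0\quad\Longrightarrow\quad x\in4(Z-Z).$$

Take any vector $e$ with $\max_{z\in Z}|\langle z,e\rangle|=w$, and put $u'=u+e$. On $Z$ we have $-2w\le\langle z,u'\rangle\le w$. Every point of $L\setminus Z$ has the form $\lambda z$ with $\lambda>1$, $z\in Z$ and $\langle z,u\rangle=-w$. Its inner product with $u'$ is thus at most $0$.

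If $u'\ne0$, it follows that $h(u')\le w$. Since $|Z|=t$, we also have $h(u')-w(u')\ge-2w$. Consequently
$$\langle x,e\rangle\le\langle x,u'\rangle\le h(u')+w(u')\le4w.$$
If $u'=0$, then $\langle x,e\rangle\le0$.

By scaling, $\langle x,e\rangle\le4\max_{z\in Z}|\langle z,e\rangle|$ for every $e$. Since $Z-Z$ is convex and contains both $Z$ and $-Z$, this gives $x\in4(Z-Z)$.

(c) Let $G=\operatorname{Out}_t(L)\setminus L$. The shadow of each point of $G$ lies in $G$. By Fubini's theorem and (b),
$$\int_G|R_L(x)|\,dx\le16^Dt\,|G|.$$
So at least half of $G$ has shadow volume at most $2\cdot16^Dt$. Lemma 3 gives $|G|\le2|L|\Phi(2\cdot16^Dt/|L|)$. Finally, $\Phi(s)=O(s^\alpha)$ on bounded intervals. ∎

**Proof of Lemma 5.** (a) Fix $j\le j^*$. By (F1) applied to $K$, we have $|H_{m_j}|\ge c$ except with probability $2^De^{-\Omega(m_j)}$. Apply (F2) to the sets $\{(x,1):x\in G\}$, with $G$ a halfspace. Except with probability $n^{-2}$, every halfspace disjoint from $H_{m_j}$ meets $K$ in volume $O(\log n/m_j)$.

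Let $\mathcal E$ be the event that both statements hold for all $j\le j^*$. Since $j^*=O(\log n)$ and $m_j\ge n^{1/4}$, we have $\Pr(\mathcal E)\ge1-1/n$.

On $\mathcal E$, suppose that $L_j=H_{m_j}$, as is true for $j=0$. If some $x\in K$ lay outside $\widehat K_j$, Lemma 4(a) would give a halfspace disjoint from $L_j$ meeting $K$ in volume at least
$$2^{-D}t_j\ge2^{-D}c\,\omega\log n/m_j.$$
This is impossible because $\omega\to\infty$. So $K\subseteq\widehat K_j$, and the next round misses no positive. Induction proves (a).

(b) The examples of round $j$ are independent of $\widehat K_j$. By Lemma 4(c), the expected waste is at most
$$m_0+n\Pr(\mathcal E^c)+O\Big(\sum_{j<j^*}m_j\Big(\frac{\omega\log n}{m_j}\Big)^\alpha\Big)=O\big(n^{1/4}+\omega^{\alpha-3\beta}n^\beta\log^\alpha n\big).$$
Here $\beta\ge1/3$ and $\alpha-3\beta\le-1/3$.

(c) The distribution of an example is a mixture in which one component, of weight $a|K|\ge a/\Lambda$, is a positive uniform on $K$. Let $N\sim\operatorname{Bin}(m,a|K|)$ count the first $m$ examples drawn from that component. Jensen's inequality gives
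$$\mathbb E(N+1)^{-\alpha}\le\big(\mathbb E(N+1)^{-1}\big)^\alpha\le(ma|K|)^{-\alpha}.$$
Now use (F3), $m\ge n/(2\omega^3)$ and $3\alpha\le2$. ∎

**Proof of Theorem 1.** By Lemmas 1 and 5, it suffices to bound the waste after Step 1 on $\mathcal E$. On this event $L=H_m$ and every unfound positive is a candidate, so Step 4 contributes nothing. All counts below are set to zero off $\mathcal E$. Write $R=R_L$. The late examples are independent of $L$ and $\mathcal E$.

Fix $\delta>0$ and a threshold $s$, chosen below. Call a candidate

- *cheap* if its score is at most $s$;
- *supported* if its shadow contains at least $k$ positives;
- *stranded* if it is positive, is not cheap, and has fewer than $k$ cheap positive candidates in its shadow.

Suppose that no candidate is stranded. The learner queries a candidate that is neither cheap nor supported only after all cheap candidates have been queried. At that point every unfound positive has $k$ known positives in its shadow, and so takes precedence. Hence all candidates queried by time $Q$ are cheap or supported.

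Let $N_{\rm cheap}$, $N_{\rm supp}$ and $N_{\rm all}$ count the cheap candidates, the supported candidates and all candidates that lie outside $K$. The waste in Step 3 is at most
$$N_{\rm cheap}+N_{\rm supp}+N_{\rm all}\,\mathbf 1\{\text{some candidate is stranded}\}.\tag{3}$$

*Supported candidates.* Count the pairs consisting of a candidate outside $K$ and a positive in its shadow. That positive is late and lies in $K\setminus L$. We have $t_{j^*}=O(\omega^4\log n/n)$, so Lemmas 4(b) and 5(c) give
$$\mathbb EN_{\rm supp}\le\frac{n^2\,b\,p\Lambda}{k}\cdot O\Big(\frac{\omega^4\log n}{n}\Big)\cdot\mathbb E|K\setminus H_m|=O(\omega^7n^\beta)=o(n^\beta\log^\alpha n).$$

*Stranded candidates.* By Lemma 5(c), the expected number of late positives outside $L$ is at most $n^{\beta+o(1)}$. For each score, we show below that such a positive is stranded with conditional probability at most
$$n^{-(1+\delta)\beta+o(1)}.\tag{4}$$
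The indicator in (3) then has expectation at most $n^{-\delta\beta+o(1)}$. Given the first $m$ examples, $N_{\rm all}$ is binomial with mean at most $n^{\beta+o(1)}$, by Lemma 4(c). By Cauchy–Schwarz, the last term of (3) has expectation $o(n^\beta)$.

It remains to prove (4) and to bound $\mathbb EN_{\rm cheap}$.

*(a) Volume score.* Take $s=(1+\delta)\beta\log n/(an)$. Since $c\le|L|\le V$, Lemma 3 gives
$$\mathbb EN_{\rm cheap}\le((1+\delta)^\alpha+o(1))\Psi_n(a).$$

Condition on the first $m$ examples and on a late positive at $x$ with $|R(x)|>s$. By continuity, the segment from $x$ to the centroid of $L$ contains a point $x'$ with $|R(x')|=s$. We have $R(x')\subseteq R(x)\subseteq K$, and every late point of $R(x')$ is a cheap candidate.

The number of other late positives in $R(x')$ dominates a $\operatorname{Bin}(n-m-1,as)$ variable, whose mean is $\mu\sim(1+\delta)\beta\log n$. By the Chernoff bound, it is less than $k$ with probability at most $e^{-\mu}(e\mu/k)^k$. Since $k=o(\log n)$, this proves (4).

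*(b) Count score.* Take $s=\lceil(1+\delta)\beta\log n/\log(1/\rho)\rceil$ and $\epsilon=(1+\delta)s/n$. Given the first $m$ examples, a candidate at $x$ has score distributed as $\operatorname{Bin}(n-m-1,|R(x)|)$, because $R(x)\subseteq\Omega$.

If $|R(x)|>\epsilon$, the Chernoff bound shows that the candidate is cheap with probability $n^{-\Omega(1)}$. Such candidates contribute $o(n^\beta)$ to $\mathbb EN_{\rm cheap}$. Lemma 3 bounds the others, so
$$\mathbb EN_{\rm cheap}\le((1+\delta)^{2\alpha}+o(1))\Psi_n(\log(1/\rho)).$$

For (4), condition on the first $m$ examples, on all positions, and on a late positive $x$ that is not cheap. If $y\in R(z)$ and $y\ne z$, then $R(y)\subseteq R(z)\setminus\{z\}$, because $z$ is an extreme point of $\operatorname{conv}(L\cup\{z\})$. For late points, it follows that $y$ has strictly smaller score than $z$.

Among the late points of $R(x)$ that are not cheap, which include $x$, choose $z$ of least score. Then $R(z)$ contains more than $s$ other late points, all cheap and all in $K$. Fix $s$ of them. Their labels are independent, and fewer than $k$ are positive with probability at most $\binom sk\rho^{s-k}$. Since $k=o(\log n)$, this proves (4).

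In both cases, let $\delta\to0$. ∎

### A.3 Proofs for Section 4

One construction gives all three parts of Theorem 2. Fix $a,b,V>0$, $\theta\in(0,1]$ and $\delta\in(0,1)$, and put
$$I=a-(1-\theta)b+b\log\frac1\theta\ \ge a,\qquad \epsilon=\frac{(1-\delta)\beta\log n}{In},\qquad J=\lceil n^{(1-\delta/2)\beta}\rceil .$$
Let $B$ be the centered ball of volume $V-J\epsilon$, and let $r$ be its radius. Choose $\phi$ so that the *spike* $N(u)=R_B(ru/\cos\phi)$ in a unit direction $u$ has volume $\epsilon$. By (2), $\phi\asymp\epsilon^{1/(D+1)}$, so $J\phi^{D-1}\to0$. All spikes lie in the shell
$$S=\{x:r<\|x\|\le r/\cos\phi\}.$$

Call directions *separated* if their pairwise angles exceed $2\phi$. For separated $\mathbf u=(u_1,\dots,u_J)$, let
$$K_{\mathbf u}=B\cup\bigcup_jN(u_j).$$
The spikes are disjoint by (1), so $|K_{\mathbf u}|=V$.

The set $K_{\mathbf u}$ is convex. Indeed, the midpoint of any two apexes lies in $B$. In a convex combination of apexes and points of $B$, we can therefore move equal weight from two apexes to their midpoint, and repeat until at most one apex remains.

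Define a distribution $\mathcal P_{\mathbf u}$ by $pf_+=a\mathbf 1_{K_{\mathbf u}}$ and
$$(1-p)f_-=\begin{cases}\theta b&\text{on the spikes},\\ b&\text{on the rest of }S,\\ g&\text{outside }S.\end{cases}$$
Here $g\ge0$ is any function, independent of $\mathbf u$, that makes the total mass one. We draw $\mathbf u$ uniformly from the separated tuples.

**Lemma 6.** For every learner, the expected number of queries in $S\setminus K_{\mathbf u}$ by time $Q$, averaged over $\mathbf u$, is at least $((1-\delta)^4-o(1))\Psi_n(I)$. The $o(1)$ term does not depend on the learner.

**Proof.** By conditioning on its randomness, we may assume that the learner is deterministic. Define
$$S'=\Big\{x:r<\|x\|\le\frac r{\cos((1-\delta)\phi)}\Big\},\qquad\Gamma(u)=\{x\in S':\angle(x,u)\le\delta\phi\}.$$
By (1), $\Gamma(u)\subseteq N(u)$. Let $\sigma$ be the normalized measure of a spherical cap of angular radius $\delta\phi$. Then $|\Gamma(u)|=\sigma|S'|\asymp\epsilon$.

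Put $\kappa=\lceil bn\epsilon+(n\epsilon)^{2/3}\rceil$. Call spike $j$ *eligible* if it contains exactly one positive, that positive lies in $\Gamma(u_j)$, and it contains $n_j\le\kappa$ negatives. For the analysis, mark each eligible spike independently with probability $\theta^{\kappa-n_j}$. The marking will cancel the information carried by the negatives.

*Step 1: many spikes are marked.* Given $\mathbf u$, the spikes have total probability $\mu=O(J\epsilon)\to0$. The total variation distance between $\operatorname{Bin}(n,\mu)$ and $\operatorname{Poi}(n\mu)$ is at most $\mu$ (Barbour and Hall, 1984). Up to an error $o(1)$ in probability, we may therefore treat the labeled points in the spikes as a Poisson process. The spikes are then marked independently, each with probability
$$an\sigma|S'|\,e^{-an\epsilon}\sum_{q\le\kappa}e^{-\theta bn\epsilon}\frac{(\theta bn\epsilon)^q}{q!}\theta^{\kappa-q}
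=an\sigma|S'|\;\theta^\kappa e^{-(a+\theta b-b)n\epsilon}\Pr(\operatorname{Poi}(bn\epsilon)\le\kappa).$$
The last factor tends to one, and $n\sigma|S'|\asymp\log n$. So this probability is
$$e^{-In\epsilon+o(\log n)}=n^{-(1-\delta)\beta+o(1)}.$$
Its product with $J$ tends to infinity. Hence, for any fixed integer $\ell$, at least $\ell$ spikes are marked with probability $1-o(1)$.

*Step 2: the posterior is uniform.* Return to the i.i.d. model. On the event that at least $\ell$ spikes are marked, choose a uniformly random ordered tuple $(j_1,\dots,j_\ell)$ of distinct marked spikes. Let $w_l=u_{j_l}$, and let $i_l$ be the index of the positive in $N(w_l)$. Let $Y^0$ be the label vector with entries $i_1,\dots,i_\ell$ changed to zero.

Let $\mathcal F$ consist of the pool, $Y^0$, the marks, the tuple $(j_l)$, and the directions of the unchosen spikes. What remains unknown is the tuple $(i_l,w_l)_{l\le\ell}$. Give such tuples the product $\nu$ of counting measures and normalized spherical measures.

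Let $A_0$ be the set of tuples with $X_{i_l}\in\Gamma(w_l)$ for every $l$. If $M$ is the number of pool points in $S'$, then $\nu(A_0)=(M\sigma)^\ell$. The tuples compatible with $\mathcal F$ form the set $A\subseteq A_0$ defined by two conditions:

1. The $w_l$ are separated from each other and from the unchosen directions.
2. Each $N(w_l)$ contains at most $\kappa+1$ pool points.

Condition 1 already ensures that the $i_l$ are distinct and that $Y^0$ vanishes on each $N(w_l)$.

The joint density of all the variables is the product of the prior, the likelihood, the probability of the marks, and the probability of choosing $(j_l)$. Given $\mathcal F$, the first and last factors are constant on $A$. So are the marking probabilities of the unchosen spikes.

Suppose that a chosen spike contains $q+1$ pool points. Relative to the likelihood of these points as negatives in the spike-free part of $S$, it contributes the factor $(a/b)\theta^q$. Its mark contributes $\theta^{\kappa-q}$. The product does not depend on $q$. Thus, given $\mathcal F$, the unknown tuple is $\nu$-uniform on $A$.

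*Step 3: almost all tuples are compatible.* Let $A_1\subseteq A_0$ consist of the tuples that satisfy condition 2 and whose directions are separated from each other and from all of $u_1,\dots,u_J$. Whenever $A$ is defined, $A_1\subseteq A$.

Fix $\mathbf u$. A fraction $1-O(J\phi^{D-1})=1-o(1)$ of the direction tuples satisfies this separation. Fix such directions and $\ell$ distinct indices. The probability that $X_{i_l}\in\Gamma(w_l)$ for all $l$ is $(b\sigma|S'|)^\ell$. The number of other points in each $N(w_l)$ is binomial with mean at most $bn\epsilon$. By Chebyshev's inequality, condition 2 then holds with probability $1-o(1)$. Therefore
$$\mathbb E\nu(A_1)\sim(nb\sigma|S'|)^\ell.$$

The variable $M$ is binomial with mean $nb|S'|\to\infty$. So $\nu(A_0)/(nb\sigma|S'|)^\ell$ tends to one in probability, and its expectation also tends to one. Markov's inequality applied to $\nu(A_0)-\nu(A_1)$ shows that $\nu(A_1)/\nu(A_0)\to1$ in probability.

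*Step 4: counting successful runs.* Let $T$ be the number of queries in $S'$ by time $Q$, and let $q=\lfloor(1-\delta)M\rfloor$. Fix $\mathcal F$. If $T\le q$, then $i_1,\dots,i_\ell$ all occur among the first $q$ queries in $S'$.

The set of ranks at which they occur determines the set $\{i_1,\dots,i_\ell\}$. To recover it, run the learner on $Y^0$ and change the answers to positive at those ranks. So at most $\ell!\binom q\ell\le q^\ell$ index tuples have $T\le q$. Each carries $\nu$-measure at most $\sigma^\ell$ in $A$. By Step 2,
$$\Pr(T\le q\mid\mathcal F)\le\min\Big\{1,\ (1-\delta)^\ell\,\frac{\nu(A_0)}{\nu(A)}\Big\}.$$
Steps 1 and 3 give $\Pr(T\le q)\le(1-\delta)^\ell+o(1)$. Since $\ell$ is arbitrary, this probability tends to zero, uniformly over learners. Hence
$$\mathbb ET\ge(1-\delta-o(1))\,nb|S'|.$$

The expected number of pool points in the spikes is $O(nJ\epsilon)=o(n^\beta)$. Finally, $|S'|\sim(1-\delta)^2|S|$, and Lemma 3 gives $nb|S|\sim(1-\delta)^\alpha\Psi_n(I)$. ∎

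**Proof of Theorem 2.** In each part we apply Lemmas 6 and 1 and then let $\delta\to0$.

(a) Take the parameters $a,b,V$ of $\mathcal C$ and $\theta=1$, so that $I=a$. Since $aV=p$ and $|S|\to0$, we can choose $0\le g\le b$ with integral $1-p-b|S|$. Then $\mathcal P_{\mathbf u}\in\mathcal C$.

(b) Take $a=1-\rho$, $b=1$ and $\theta=\rho$, so that $I=\log(1/\rho)$. For large $n$ we have $B\cup S\subset\Omega$. Let $g$ equal $\rho$ on $B$, one on $\Omega\setminus(B\cup S)$, and zero outside $\Omega$. Then $\mathcal P_{\mathbf u}\in\mathcal U_\rho$.

(c) Use the construction of part (a) with $a=1-\rho$ and $b=1$, so that $I=1-\rho$. Compare $\mathcal P_{\mathbf u}$ with the member of $\mathcal U_\rho$ whose support is $K_{\mathbf u}$. The two have the same $p$ and $f_+$, and their negative densities agree on $S\setminus K_{\mathbf u}$. By Lemma 2, the bound of Lemma 6 transfers to $\mathcal U_\rho$ for every positive-only learner. ∎

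### A.4 Proofs for Section 5

**Proof of Theorem 3.** *Upper bound.* Scan the examples in order. Skip $X_i$ if $\operatorname{conv}(H_{i-1}\cup\{X_i\})$ contains an earlier negative, and query it otherwise. Since $K$ is convex and $\rho=0$, every skipped point is negative. So all earlier labels are known at each step, and no positive is missed.

For $i\ge2$, let $q_i(x)$ be the probability that $X_i$ is queried given $X_i=x$. Let $0<t<V$ and $x\in\Omega\setminus\operatorname{Out}_t(K)$. Take $Z\subseteq K$ from Lemma 4(a), and let $Z_0$ be its middle cell from (F1). The set $(x+Z_0)/2$ lies in $\Omega\setminus K$.

If earlier points hit this set and all the corner cells, then $Z_0\subseteq H_{i-1}$ and $x$ is skipped. Hence, for a constant $c>0$,
$$q_i(x)\le(2^D+1)e^{-c(i-1)t}.$$
By Lemma 4(c), the points of $\Omega\setminus K$ that violate this inequality have volume $O(t^\alpha)$. The same bound holds trivially for $t\ge V$. Integrating over the level sets of $q_i$,
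$$\int_{\Omega\setminus K}q_i(x)\,dx=O\Big(\int_0^\infty t^\alpha\,(i-1)e^{-c(i-1)t}\,dt\Big)=O(i^{-\alpha}).$$
Summing over $i$ gives $\mathbb EW=O(n^\beta)$.

*Lower bound.* Let $J=\lfloor c_0n^\beta\rfloor$, and let $B$ be the centered ball of volume $V-J/n$. By (2), for small $c_0>0$ there are $2J$ spikes of volume $1/n$ with separated directions. Group them into $J$ pairs. Form $K$ from $B$ and one spike of each pair, chosen by independent fair coins. As in Appendix A.3, $K$ is a convex body of volume $V$ inside $\Omega$.

Both spikes of a given pair contain a pool point with probability tending to $(1-1/e)^2$. In that case the pair contains a positive, so the learner must query a point in it. Its first such query is chosen independently of the pair's coin, and so is wasted with probability $1/2$. Thus $\mathbb EW=\Omega(J)$.

Lemma 1 converts both bounds to bounds on $\mathbb EC$. ∎
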